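# Interference Width and the Cost of Learning Large-Alphabet and Analog Circuits with Value Injection Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

For every circuit topology, we determine up to a logarithmic factor the exponent of the alphabet size in the time needed to learn with value injection queries. The exponent is governed by a new parameter, the interference width $t$. Our Compression Algorithm learns a circuit of unknown topology with $n$ wires, alphabet size $s$, fan-in $k$ and depth $d$ in time $2^{O(kd)}n^{O(k)}s^{O(k+t)}$. Under the Exponential Time Hypothesis, every individual topology requires time $s^{\Omega(k+t/\log t)}$, even if the learner knows it. Hence a class of topologies of bounded fan-in and logarithmic depth is learnable in polynomial time if and only if its interference width is bounded. At arbitrary depth, the same condition characterizes fixed-parameter learnability. We prove the same bounds on the exponent of $1/\epsilon$ for learning Lipschitz analog circuits on a fixed topology.

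## 1 Introduction

A value injection query overrides some wires of a hidden circuit and reports the resulting output. Angluin, Aspnes, Chen and Wu [4] proposed these queries as a model of perturbation experiments on gene networks. They showed that circuits of constant fan-in $k$ and logarithmic depth $d$ over a constant alphabet are learnable in polynomial time. Their method tries all settings of the side wires of a path. An alphabet of size $s$ can give $s^{\Theta(kd)}$ such settings.

Angluin, Aspnes, Chen and Reyzin [3] asked which topologies allow large alphabets. They achieved time $(ns)^{O(k+b)}$ for circuits with $n$ wires and shortcut width $b$, and proved $W[1]$-hardness for one family of unbounded shortcut width. On this evidence they proposed shortcut width as the right parameter. Their results leave open all other families of unbounded shortcut width. The subsequent paper [2] turned to probabilistic gates.

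In this paper we classify all topologies. We define the interference width $t$, which measures how many wires must be cut to keep signals from different side wires of a path from meeting. Under the Exponential Time Hypothesis (ETH), the best possible exponent of $s$ on any given topology lies between
$$\Omega(k+t/\log t)\quad\text{and}\quad O(k+t).$$
Interference width is at most $b+k+1$, and it can be at most 3 while shortcut width and treewidth are both unbounded. In fact, there are two families with identical shortcut widths and identical treewidths, one learnable in polynomial time and the other not. For bounded fan-in we obtain an exact criterion for polynomial-time learning at logarithmic depth, and for fixed-parameter learning at any depth.

Each direction has its own obstacle. The lower bound must work on an arbitrary graph. The learner can force every wire that it does not need for carrying a signal, and the remaining wires only pass information forward. The upper bound must work although behavior does not determine the graph [4], so a hypothesis need not inherit the width of the target. We therefore compress the functions computed along the paths of the hypothesis, using ranks that depend only on behavior.

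The closest classifications are those of Grohe [8] and Marx [12] for constraint satisfaction, where the parameter is treewidth. Our lower bound follows the flow-based plan of [12], as simplified in [7], and loses the same logarithmic factor. That functional dependencies can make evaluation cheaper than treewidth suggests is known for joins [1] and for causal models [6]. We credit other borrowed tools where they are used.

## 2 Preliminaries

### 2.1 Circuits and experiments

A **topology** $G$ is an acyclic directed graph on a set $V$ of $n$ **wires**, with an **output** wire $o$. The **inputs** of a wire are its in-neighbors. Wires with no path to $o$ cannot affect the output, so in a target topology we take them to be isolated. The **fan-in** $k\ge1$ is the largest in-degree, and the **depth** $d$ is the length of a longest directed path. A **circuit** on $G$ over an alphabet $\Sigma$ of size $s\ge2$ gives each wire $v$ a **gate function** $g_v$ of its inputs. As in [3], gate functions are arbitrary and may ignore some arguments.

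An **experiment** $e$ **fixes** some wires to values and leaves the others **free**. A free wire takes the value of its gate function, and $C(e)$ denotes the resulting value of $o$. We write $e|_{v=\sigma}$ for $e$ with $v$ fixed to $\sigma$. If $h$ assigns values to some free wires of $e$, then $eh$ fixes those wires as well. We often use the fact that fixing a wire to the value it already takes changes nothing.

### 2.2 Interference width

An **output path** is a directed path $P=(v_1,\dots,v_r)$ with $v_r=o$. Its set $S(P)$ of **side wires** consists of the wires outside $P$ that are inputs of wires in $P$. Unlike [3], we include the inputs of $v_1$.

A **signal** is a directed path of positive length that starts in $S(P)$ and has all its other wires in $P$. It may skip wires of $P$. A set $Z$ of wires **blocks** a signal if it contains one of the signal's wires other than the last. The set $Z$ **splits** $X\subseteq S(P)$ if no wire is the end of both an unblocked signal from $X$ and an unblocked signal from $S(P)\setminus X$. Let $\lambda_P(X)$ be the least size of a set that splits $X$.

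A **decomposition** of a nonempty set $S$ is a rooted binary tree of subsets of $S$. Its root is $S$, its leaves are the singletons, and each internal node is the disjoint union of its two children. The **width** of $P$ is
$$\min_{\mathcal T}\ \max_{X\in\mathcal T}\ \lambda_P(X),$$
where $\mathcal T$ ranges over decompositions of $S(P)$. It is 0 if $S(P)$ is empty. The **interference width** $t$ of $G$ is the largest width of an output path.

A **shortcut wire** of $v$ is an ancestor of $v$ that is an input of a descendant of $v$. The **shortcut width** [3] is the largest number of shortcut wires of any wire.

**Lemma 1.** *A topology of shortcut width $b$ has $t\le b+k+1$.*

*Proof.* Order $S(P)$ by the first wire of $P$ that reads each side wire, and decompose it into prefixes and singletons. A singleton splits itself. Let $X$ be a prefix whose last element is first read by $v_i$. Let $Z$ consist of $v_i$, its inputs and its shortcut wires. Unblocked signals from $X$ end at or before $v_i$, and unblocked signals from $S(P)\setminus X$ end after $v_i$. □

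**Example.** Take a directed chain of $2h^2$ wires, divided into consecutive blocks $A_1,\dots,A_h,B_1,\dots,B_h$ of $h$ wires each. For all $i,j$, add an edge from the $j$th wire of $A_i$ to the $i$th wire of $B_j$. The shortcut width is at least $h^2-1$. There is a $K_{h,h}$ minor, so the treewidth is at least $h$.

Nevertheless $t\le3$. Given an output path, let $Z_0$ contain the chain predecessors, where they exist, of its first $A$-wire and its first $B$-wire. Every side wire outside $Z_0$ is read by just one path wire, a $B$-wire, and these readers are distinct. List the side wires in $Z_0$ first and the rest in order of their readers. Each prefix is split by $Z_0$ together with its last reader.

Now give the first wire of each block a new private input. This changes neither shortcut width nor treewidth, but it makes $t\ge2h/3$. Indeed, every decomposition of the $2h$ side wires of the whole chain has a node $X$ with $2h/3\le|X|\le4h/3$. A set $Z$ of size less than $2h/3$ misses more than $4h/3$ blocks together with their private inputs. Unblocked signals from any missed $A_i$ and any missed $B_j$ meet. If $Z$ split $X$, all these private inputs would lie on one side, which is impossible.

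Padding with isolated wires makes the depth of both families logarithmic.

### 2.3 The learning problems

The learner receives $V$, $o$ and $\Sigma$. A **value injection query** submits an experiment $e$ and returns $C^*(e)$, where $C^*$ is the target. The learner must output a circuit $C$ **equivalent** to $C^*$, meaning that $C(e)=C^*(e)$ for all $e$. An experiment on which they differ is a **counterexample**.

The **alphabet exponent** $\gamma(G)$ is the infimum of all $\gamma$ such that some deterministic algorithm learns every circuit on $G$ in time $O(s^\gamma)$. Both the algorithm and the implied constant may depend on $G$.

We use the following consequence of ETH ([10]; see [7, Theorem 3.1]). There is a $\beta>0$ such that 3-colorability of $N$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\beta N})$.

## 3 Hardness for Every Topology of Large Width

**Theorem 2.** *Every topology has $\gamma(G)\ge k$. Under ETH there is an absolute constant $\alpha>0$ such that every topology with $t\ge3$ has $\gamma(G)\ge\alpha t/\log t$.*

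For the first claim, copy the value of a wire $v$ with $k$ inputs along a path to the output, and make all other gates constant. Changing any one of the $s^k$ entries of $g_v$ changes the behavior, and a query examines at most one entry.

For the second claim, fix an output path $P=(v_1,\dots,v_r)$ of width $t$. Put $S=S(P)$ and $q=t-1$.

### 3.1 Routes

Two side wires can be compared by sending both of their values forward to a common gate. To treat such comparisons as paths we double the graph, much as in the study of trek separation [14].

The directed graph $D$ has the vertices in $S$ and two vertices $v^+,v^-$ for each $v\in P$. For $x\in S$ write $x^+=x^-=x$. For each $v\in P$ and all inputs $u,u'$ of $v$, possibly equal, $D$ has

- a **forward** arc $u^+\to v^+$,
- a **backward** arc $v^-\to u^-$, and
- a **turning** arc $u^+\to (u')^-$.

A **route** is a directed path in $D$ between two distinct elements of $S$.

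**Lemma 3.** *There is a set $W\subseteq S$ of size $q$ such that any disjoint $A,B\subseteq W$ of equal size are joined by $|A|$ vertex-disjoint routes.*

*Proof.* Let $\mu(X)$ be the least size of a vertex set meeting all routes from $X$ to $S\setminus X$. Exchanging signs reverses all arcs, so $\mu(X)=\mu(S\setminus X)$.

Equivalently, $\mu(X)$ is the minimum of $|I\cap J|$ over pairs with $I\cup J=V(D)$, $X\subseteq I$, $S\setminus X\subseteq J$, and no arc from $I\setminus J$ to $J\setminus I$. Replacing two such pairs by $(I\cap I',J\cup J')$ and $(I\cup I',J\cap J')$ gives
$$\mu(X\cap Y)+\mu(X\cup Y)\le\mu(X)+\mu(Y).$$

Two signals with different starts and a common end give a route: follow one forward and the other backward, omitting their last wire. So the wires underlying a cut in $D$ split $X$, and $\lambda_P\le\mu$.

We claim that some $W$ of size $q$ satisfies
$$\mu(Y)\ge\min(|W\cap Y|,|W\setminus Y|)\quad\text{for all }Y\subseteq S.\tag{1}$$
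The argument is that of Oum and Seymour [13]. Suppose there is no such $W$. We show that every $X$ with $|X|\ge2$ and $\mu(X)\le q$ divides into two nonempty parts with $\mu\le q$. Starting from $S$, this gives $P$ width at most $q<t$, a contradiction.

If $\mu(X)<q$, separate off any one element. If $\mu(X)=q$, Menger's theorem gives $q$ disjoint routes from $X$ to $S\setminus X$. Let $W$ be the set of their last vertices, and let $Y$ violate (1). Then $\mu(X\cup Y)\ge|W\setminus Y|>\mu(Y)$, so $\mu(X\cap Y)<\mu(X)$. The same reasoning with $S\setminus Y$ gives $\mu(X\setminus Y)<\mu(X)$. Neither part can equal $X$, so both are nonempty. This proves the claim.

Now let $W$ satisfy (1), and suppose that a set $K$ with $|K|<|A|$ meets all routes from $A$ to $B$. Let $Y$ consist of $A$ and the elements of $S$ reachable from $A$ in $D-K$. Then $Y\cap B=\emptyset$ and $\mu(Y)\le|K|$, contrary to (1). The lemma follows from Menger's theorem. □

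### 3.2 Routing a graph

A **linkage** is a set of vertex-disjoint routes with ends in $W$. It **joins** the unordered pair of ends of each of its routes.

**Lemma 4.** *There are rational weights $w_\Lambda\ge0$ on the linkages, of total $O((\log q)/q)$, and for each $(x,y)\in W^2$ a rational distribution on $x$–$y$ paths in the complete graph on $W$, with the following property. For uniformly random $(x,y)$, each pair $p$ is an edge of the chosen path with probability at most $\sum_{\Lambda\text{ joins }p}w_\Lambda$.*

*Proof.* Minimizing the total weight is a linear program, which is feasible by Lemma 3. Its dual gives nonnegative lengths to the pairs so that the pairs joined by any one linkage have total length at most 1. The dual objective is the average of the shortest-path distance $\delta(x,y)$ over $W^2$. We bound this average by region growing, as in [11].

Let $\Gamma$ be the graph of pairs of length at most $4/q$. By Lemma 3, it has an edge between any two disjoint sets of size at least $q/4$. Repeat the following until no vertex remains. In the remaining graph, take the balls $B_\rho$ about some vertex and find the least $\rho$ with $|B_{\rho+1}|\le\frac54|B_\rho|$. Record $B_\rho$ and delete $B_{\rho+1}$. Always $\rho\le\log_{5/4}q$.

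The recorded balls are pairwise nonadjacent and cover at least $4q/5$ vertices. If all had size below $q/4$, some union of them would have size in $[q/4,q/2)$, and the others would cover more than $q/4$ vertices. This is impossible. So some ball $K$, with center $z$ and radius $\rho$, has size at least $q/4$.

Divide $W\setminus K$ into at most three sets of size at most $|K|$. By Lemma 3, each can be matched into $K$ with total length at most 1. Hence $\sum_x\delta(x,z)\le3+4\rho$, and the average distance is at most $2(3+4\rho)/q$. □

**Lemma 5.** *Given a graph $H$ with $N$ vertices and maximum degree 4, one can compute in polynomial time*

1. *a list $\Lambda_1,\dots,\Lambda_m$ of linkages, with $m\le cN(\log q)/q+O(\sqrt N)$;*
2. *a home in $W$ for each vertex of $H$, with at most $m$ vertices per home;*
3. *for each edge $ij$ of $H$, a sequence of routes from the list that leads, ignoring directions, from the home of $i$ to the home of $j$.*

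*Each occurrence of a route in the list is used at most once. The constant $c$ is absolute, while the constant in $O(\sqrt N)$ depends on $G$.*

*Proof.* Choose the homes uniformly and independently. For each edge of $H$, independently draw a table containing one path for every pair in $W^2$, as in Lemma 4. Give the edge the entry indexed by its two homes.

Count the vertices at each home and the paths using each pair. Each count is a sum of $O(N)$ indicators, and each indicator is independent of all but at most six others. So the sum of the squared deviations of the counts from their means has expectation $O(N)$. Each term in the expansion of this sum involves at most six random choices. The method of conditional expectations therefore finds an outcome in which all deviations are $O(\sqrt N)$.

There are at most $2N$ edges, and the number of linkages depends only on $G$. List each $\Lambda$ a total of $\lceil2Nw_\Lambda\rceil+O(\sqrt N)$ times. This supplies a separate route for each step of each path. If necessary, add empty linkages to satisfy item 2. □

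### 3.3 The reduction

We build two circuits $C_0,C_1$ on $G$. As in the clique reduction of [3], a hidden bit reaches the output only if a series of checks succeeds.

**Symbols.** A symbol consists of $2m$ digits from $\{0,\dots,8\}$ and one **flag** bit, so $s=2\cdot9^{2m}$. For $\ell\le m$, digit $\ell$ is written $3r^++r^-$ and holds two **registers** $r^+,r^-\in\{0,1,2\}$. For $v\in P$, these are the layer-$\ell$ registers of $v^+$ and $v^-$. The layer-$\ell$ register of a side wire is its $r^+$. On a wire of $W$, the last $m$ digits, read modulo 3, give colors to the vertices whose home is that wire.

**Copying.** Gates outside $P$ are constant. Let $v\in P$. If $v^+$ lies on a route of $\Lambda_\ell$, its predecessor on the route is $u^+$ for some input $u$ of $v$. The gate of $v$ copies the layer-$\ell$ register of $u^+$ to $v^+$. If $v^-$ lies on a route of $\Lambda_\ell$, its successor is $u^-$ for some input $u$, and the gate copies the layer-$\ell$ register of $u^-$ to $v^-$. All other registers and digits of $v$ are zero.

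**Checks.** The gate of $v\in P$ makes two kinds of checks on its inputs.

(a) For every turning arc $u^+\to(u')^-$ used by $\Lambda_\ell$, where $u,u'$ are inputs of $v$, the layer-$\ell$ registers at its two ends must agree.

(b) For every input $x\in W$ and every edge $ij$ of $H$, the sequence of routes for $ij$ must be consistent at $x$, each route being read in its own layer. Consecutive routes that meet at $x$ must have the same value there. If the sequence starts at $x$, the value of its first route must equal the color of $i$. If it ends at $x$, the value of its last route must differ from the color of $j$. If the sequence is empty and $x$ is the common home, the two colors must differ.

**Flags.** If a check at $v_i$ fails, its flag is 0. Otherwise $v_i$ copies the flag of $v_{i-1}$, except that $v_1$ uses the constant $\xi$ in circuit $C_\xi$.

**Lemma 6.** *The circuits $C_0$ and $C_1$ are inequivalent if and only if $H$ is 3-colorable.*

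*Proof.* Digits and checks do not depend on flags. Hence $C_0(e)\ne C_1(e)$ exactly when every wire of $P$ is free and all checks pass.

In that case registers agree across forward and backward arcs by copying, and across turning arcs by (a). Each route thus carries a single value, and (b) shows that the coloring is proper.

Conversely, take a proper coloring. Give the routes for edge $ij$ the color of $i$, and give unused routes the value 0. Fix the side wires accordingly and leave $P$ free. By induction along $P$, every register on a route holds that route's value. All checks then pass. □

Suppose that a learner for $G$ runs in time $O(s^\gamma)$. Run it against $C_0$, and accept if one of its queries has $C_0(e)\ne C_1(e)$. Both circuits can be evaluated in time polynomial in $N$. If they are inequivalent, such a query must occur, since otherwise the learner would return the same hypothesis for both. We have therefore decided 3-colorability in time
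$$2^{c'\gamma N(\log q)/q+o(N)}$$
for an absolute constant $c'$. ETH forces $\gamma\ge\beta q/(c'\log q)$, and Theorem 2 follows.

A randomized learner with success probability $2/3$ makes a separating query with probability at least $1/3$. So the bound extends to randomized learners under the randomized form of ETH.

## 4 Circuits with Bounded Interference Width

**Theorem 7.** *Given bounds $k$ and $t$ on the fan-in and interference width, the Compression Algorithm learns a circuit of unknown topology and depth $d$ in deterministic time $2^{O(kd)}n^{O(k)}s^{O(k+t)}$. It makes $(ns)^{O(k)}$ value injection queries, each fixing $O(kd)$ wires.*

### 4.1 Smallest counterexamples

Minimal distinguishing experiments are known to be paths [3, 4]. We need a version for two circuits at once.

**Lemma 8.** *Let $e$ be a counterexample for $C$ and $C^*$ with the fewest free wires. Its free wires can be listed as a sequence $(v_1,\dots,v_r)$ that is an output path of both circuits. If $\tau$ is the value of $v_1$ in $C^*$ under $e$, then $C(e)\ne C(e|_{v_1=\tau})$.*

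*Proof.* The circuits agree on experiments with fewer free wires than $e$. Write $\mathrm{out}$ for their common output on these. Call a free wire *first* in a circuit if all its inputs in that circuit are fixed.

The output is free in $e$, so there are wires $u$ and $u^*$ that are first in $C$ and $C^*$ respectively. Let their respective values be $\sigma$ and $\tau$. If $u\ne u^*$, then
$$C(e)=\mathrm{out}(e|_{u=\sigma})=\mathrm{out}(e|_{u=\sigma,u^*=\tau})=\mathrm{out}(e|_{u^*=\tau})=C^*(e),$$
a contradiction. Put $v_1=u=u^*$. Then $C(e|_{v_1=\tau})=C^*(e)\ne C(e)$, which is the last assertion.

Consider experiments $f,f'$ with fewer free wires than $e$ that differ only in the value to which they fix a wire $v$. Call the pair *critical at $v$* if $\mathrm{out}(f)\ne\mathrm{out}(f')$, but $\mathrm{out}(fh)=\mathrm{out}(f'h)$ for every nonempty assignment $h$ to free wires. The pair $e|_{v_1=\sigma},e|_{v_1=\tau}$ is critical. Indeed, after adding $h$ its outputs are $C(eh)$ and $C^*(eh)$, which agree.

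Suppose that $f,f'$ are critical at $v$ and have a free wire. Let $u$ be first in $C$, with values $\sigma$ and $\sigma'$ under $f$ and $f'$. For any assignment $h$ to other free wires, possibly empty,
$$\mathrm{out}(fh|_{u=\sigma})=\mathrm{out}(fh),\qquad
\mathrm{out}(fh|_{u=\sigma'})=\mathrm{out}(f'h|_{u=\sigma'})=\mathrm{out}(f'h).$$
So $f|_{u=\sigma},f|_{u=\sigma'}$ are critical at $u$. In particular $\sigma\ne\sigma'$, and $v$ is an input of $u$ in $C$.

If some $u^*\ne u$ were first in $C^*$ under $f$, it would take the same value in both experiments of the new pair. Fixing it to that value would contradict criticality. Thus $u$ is also first in $C^*$, and the same argument shows that $v$ is an input of $u$ in $C^*$.

Continue from $u$ until no free wire remains. The last pair fixes every wire and has different outputs, so it is critical at $o$. □

### 4.2 Compressing path functions

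For a set $Q$ of wires, let $F_Q(x)$ be the output when $Q$ is free and every other wire $u$ is fixed to $x_u$. Then $F_\emptyset(x)=x_o$. If an output path $P$ consists of $v$ followed by $Q$, then
$$F_P(x)=F_Q(x|_{v=g_v(x)}).\tag{2}$$

Let $F:\Sigma^T\to\Sigma$, let $X\subseteq T$, and let $a\in\Sigma^X$. The **row** $F_a$ is the 0/1 vector given by
$$F_a(y,\sigma)=[F(a,y)=\sigma],\qquad y\in\Sigma^{T\setminus X},\ \sigma\in\Sigma.$$
The **rank** of $X$ is the dimension over $\mathbb Q$ of the span of these rows.

Put $R=s^{t+1}$. Call $F$ **compressible** if $T$ has a decomposition in which every node has rank at most $R$. Singletons and $T$ itself have rank at most $s$. A variable that $F$ ignores only duplicates rows or columns. Hence adding or removing such variables does not affect compressibility.

**Lemma 9.** *If $P$ is empty or is an output path of width at most $t$, then $F_P$ is compressible.*

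*Proof.* Functions of at most one variable are compressible, so regard $F_P$ as a function of a nonempty set $S(P)$. Suppose that $Z\subseteq P\cup S(P)$ splits $X$. Let $a$ and $y$ be assignments to $X$ and $S(P)\setminus X$.

For $z\in\Sigma^Z$, evaluate the path with every gate reading $z_u$ in place of each input $u\in Z$. Let $c_u$ be the value produced at $u$, or the assigned value if $u$ is a side wire. For fixed $z$, a path wire depends only on side wires that reach it by an unblocked signal. So each $c_u$ is a function of $a$ alone or of $y$ alone.

By induction in topological order, exactly one $z$ satisfies $c_u=z_u$ for all $u\in Z$, and it gives the true evaluation. Hence
$$[F_P(a,y)=\sigma]=\sum_{z}\,[c_o=\sigma]\prod_{u\in Z}[c_u=z_u].$$
For each $(z,\sigma)$, the summand is a function of $a$ times a function of $y$. The rank of $X$ is therefore at most $s^{|Z|+1}$. □

A **pair count** for $F$ is specified by relations $\Delta\subseteq\Sigma^2$ and $\Delta_u\subseteq\Sigma^2$ for $u\in T$. It is the number of pairs $(x,x')$ with $(x_u,x'_u)\in\Delta_u$ for all $u$ and $(F(x),F(x'))\in\Delta$.

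The next lemma uses the hierarchical tensor format of [9]. Bases are chosen among the rows themselves, as in the learning of multiplicity automata [5].

**Lemma 10.** *Given an oracle for the pair counts of $F$, one can decide in time $3^{|T|}\mathrm{poly}(R,|T|)$ whether $F$ is compressible. If it is, one also obtains a data structure that computes any pair count of $F$ in time $\mathrm{poly}(R,|T|)$ without the oracle.*

*Proof.* The inner product $\langle F_a,F_{a'}\rangle$ is a pair count: pin the coordinates in $X$ to $(a,a')$, and require equality on the other coordinates and on the output. Given a list of rows, we can thus compute their Gram matrix, select a basis, and express each listed row in that basis.

Call $X$ *good* if it has a decomposition whose nodes all have rank at most $R$. We process the subsets of $T$ by increasing size. For each good $X$ we store a list $B_X$ of assignments whose rows form a basis. Write $\phi_X(a)$ for the coordinate vector of $F_a$ in this basis. For a singleton we compute $\phi_X$ on all $s$ assignments.

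For larger $X$, look for a partition into good sets $X_1,X_2$. If there is none, $X$ is not good. Otherwise, since linear relations among rows survive the fixing of further coordinates,
$$F_{a_1a_2}=\sum_{b_1\in B_{X_1},\,b_2\in B_{X_2}}\phi_{X_1}(a_1)_{b_1}\,\phi_{X_2}(a_2)_{b_2}\,F_{b_1b_2}.$$
So at most $R^2$ known rows span all the rows of $X$, and we can compute its rank. If the rank is at most $R$, we store the partition, a basis $B_X$, and the matrix $M_X$ with columns $\phi_X(b_1b_2)$. Then
$$\phi_X(a_1a_2)=M_X\bigl(\phi_{X_1}(a_1)\otimes\phi_{X_2}(a_2)\bigr).$$

If $T$ is good, we keep the data along its stored decomposition, together with $F(b)$ for $b\in B_T$. To compute a pair count, let $N_X$ be the sum of $\phi_X(a)\phi_X(a')^{\mathsf T}$ over the pairs $(a,a')$ allowed by the relations on $X$. It is computed directly at the leaves, and elsewhere by
$$N_X=M_X(N_{X_1}\otimes N_{X_2})M_X^{\mathsf T}.$$
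The answer is the sum of $N_T(b,b')$ over all $b,b'\in B_T$ with $(F(b),F(b'))\in\Delta$.

Gram entries are integers of size at most $s^{|T|}$. By Cramer's rule, each stored matrix has numerators and a common denominator of $\mathrm{poly}(R,|T|)$ bits. Each stored matrix enters the recursion twice, so all intermediate numbers also have polynomial length. □

### 4.3 The Compression Algorithm

The algorithm eliminates candidate gate entries using counterexamples, as in [4] and [3, Section 6]. Here it must find those counterexamples itself.

A **rule** is a tuple $(v,U,a,\tau)$ with $v\notin U$, $|U|\le k$, $a\in\Sigma^U$ and $\tau\in\Sigma$. It is **true** if, in $C^*$, the input set of $v$ is $U$ and $g_v(a)=\tau$. An experiment $e$ **activates** the rule if it fixes $U$ to $a$ and leaves $v$ free. It **refutes** the rule in a circuit $C$ if, in addition, $C(e)\ne C(e|_{v=\tau})$. A true rule cannot be refuted in $C^*$. We delete only rules that have been refuted in $C^*$.

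**Build-Hypothesis.** Proceed in rounds $0,1,2,\dots$. Place an unplaced wire $v$ whenever some set $U$ of wires placed in earlier rounds has a surviving rule $(v,U,a,\tau)$ for every $a$. Choose one such rule for each $a$ to define the gate of $v$.

True rules survive. By induction, a wire whose longest incoming path in $C^*$ has length $j$ is placed by round $j$. The hypothesis $C$ therefore has depth at most $d$ and at most $(d+1)k^d$ output paths.

**Find-Tests.** Consider each output path $P=(v_1,\dots,v_r)$ of $C$. Let $T=P\cup S(P)$, taken in $C$, so that $|T|\le(k+1)(d+1)$. Apply Lemma 10 in turn to the hypothesis functions
$$F_\emptyset,\quad F_{(v_r)},\quad F_{(v_{r-1},v_r)},\quad\dots,\quad F_Q,\qquad\text{where }Q=(v_2,\dots,v_r),$$
all regarded as functions on $\Sigma^T$. Abandon $P$ if one of them is not compressible.

The required oracles are available. A pair count for $F_\emptyset$ is a product of sizes of relations. By (2), a pair count for a suffix starting at $v$ reduces to at most $s^{2k}$ pair counts for the preceding function. Enumerate the allowed values $b,b'$ of the inputs of $v$, pin those inputs, and pin $v$ to $(g_v(b),g_v(b'))$. Add the counts and multiply by the size of the original $\Delta_v$. Since each function is compressed afresh, the factors $s^{2k}$ do not accumulate along the path.

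Next, for each rule $(v_1,U,a,\tau)$ with $U\cap P=\emptyset$, search for $x\in\Sigma^T$ that agrees with $a$ on $U\cap T$ and satisfies
$$F_Q(x|_{v_1=g_{v_1}(x)})\ne F_Q(x|_{v_1=\tau}).$$
Once the values of the inputs of $v_1$ are chosen, one pair count decides whether such an $x$ exists. Pinning coordinates one at a time then finds it. The experiment that fixes $U$ to $a$, fixes $S(P)$ as in $x$, and leaves all other wires free refutes the rule in $C$. We call it a **test** for the rule. Over all paths, we keep at most one test per rule.

**Lemma 11.** *If $C$ and $C^*$ are inequivalent, then some rule $(v,U,a,\tau)$ has a retained test $e$ such that $e$ or $e|_{v=\tau}$ is a counterexample.*

*Proof.* Take a counterexample with the fewest free wires, and let $P$ be its path from Lemma 8. Every proper suffix of $P$ defines the same function in $C$ as in $C^*$. Each such suffix is empty or is an output path of $C^*$, so its function is compressible by Lemma 9. Thus $P$ is not abandoned, whatever its width in $C$ may be.

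By Lemma 8, the counterexample refutes in $C$ a true rule for $v_1$. The input set of this rule avoids $P$ by acyclicity. So the rule has a retained test $e$, possibly found on another path. We have $C(e)\ne C(e|_{v_1=\tau})$, whereas $C^*(e)=C^*(e|_{v_1=\tau})$ because the rule is true. □

**Diagnose.** Let $f$ be a counterexample obtained from a test on a path $P$. Fix the free wires of $P$, in path order, to their values in $C$, and query after each step. The answers begin at $C^*(f)$ and end at $C(f)$, so some step changes the answer. At that step, all hypothesis inputs of the wire being fixed are already fixed. The step therefore refutes in $C^*$ a rule used by $C$.

**Algorithm 1** Compression Algorithm

```
Start with all rules.
repeat
    C := Build-Hypothesis.
    Run Find-Tests on C.
    For each rule (v,U,a,τ) with a test e, query e and e|v=τ.
    if every answer agrees with C then output C and halt.
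    Run Diagnose on a counterexample and delete the refuted rule.
```

**Running time.** There are $(ns)^{O(k)}$ rules, and every iteration but the last deletes one. An iteration makes at most two queries per rule and at most $d+1$ more in Diagnose. Each query fixes at most $(k+1)(d+1)+k$ wires. Find-Tests examines at most $(d+1)k^d$ paths, at a cost of $3^{(k+1)(d+1)}n^{O(k)}s^{O(k+t)}$ each. The output is correct by Lemma 11. Theorem 7 follows.

### 4.4 The classification

**Corollary 12.** *Assume ETH. For any class $\mathcal G$ of topologies of bounded fan-in, the following are equivalent.*

1. *$\mathcal G$ has bounded interference width.*
2. *Circuits with unknown topology in $\mathcal G$ are learnable in time $2^{O(d)}\mathrm{poly}(n,s)$.*
3. *Circuits with known topology $G\in\mathcal G$ are learnable in time $f(G)s^{O(1)}$, for some function $f$.*

*If $\mathcal G$ has depth $O(\log n)$, these conditions are also equivalent to learnability in time $\mathrm{poly}(n,s)$.*

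*Proof.* Theorem 7 shows that 1 implies 2, and 2 plainly implies 3. Condition 3 bounds $\gamma(G)$ on $\mathcal G$, so it implies 1 by Theorem 2. At logarithmic depth, 2 gives polynomial time, which in turn gives 3. □

## 5 Learning Analog Circuits

An **analog circuit** has alphabet $[0,1]$. We require the target's gates to be $L$-Lipschitz in the maximum norm. The learner injects rational values and may read as many digits of each answer as it wishes. It must output a circuit that is within $\epsilon$ of the target on every experiment. The **precision exponent** $\gamma_L(G)$ is defined like $\gamma(G)$, with $1/\epsilon$ in place of $s$.

**Theorem 13.** *For every topology $G$ and every $L>0$, we have $k\le\gamma_L(G)\le O(k+t)$. Under ETH, if $t\ge3$ then $\gamma_L(G)=\Omega(t/\log t)$. The constants in these bounds are absolute.*

### 5.1 The upper bound

Queries give only approximate answers about a discretized target. We therefore need an approximate form of the reduction to paths. Put $K_0=1$ and $K_j=4K_{j-1}^2$. The **gap** of two experiments is the absolute difference of their outputs.

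**Lemma 14.** *In a circuit with real values, let $f,f'$ have $j$ free wires, differ only in the value to which they fix $v$, and have gap $\delta>0$. There is an assignment $h$ such that $fh,f'h$ have gap at least $\delta/K_j$ and their free wires, preceded by $v$, form an output path.*

*Proof.* We use induction on $j$. If $j=0$, then $v=o$. Otherwise let $u$ be a free wire whose inputs are fixed, with values $\sigma,\sigma'$ under $f,f'$. Put $K=K_{j-1}$. If some $h$ gives $fh|_{u=\sigma'}$ and $f'h|_{u=\sigma'}$ a gap of at least $\delta/(4K)$, apply induction to that pair.

Suppose that no $h$ does. Then $f|_{u=\sigma}$ and $f|_{u=\sigma'}$ have gap at least $\delta/2$. In particular $\sigma\ne\sigma'$, so $v$ is an input of $u$. Induction on this pair gives an $h$ that leaves an output path from $u$, with gap at least $\delta/(2K)$. By the triangle inequality, $fh$ and $f'h$ have gap at least $\delta/(4K)$. □

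Fix $G$, $L$ and a tolerance $\eta>0$. Restrict the target's gates to a uniform grid and round their outputs, obtaining a discrete circuit $C^\circ$. Rounding errors grow by a factor of at most $\sum_{j\le d}L^j$. So a grid of $s=O(1/\eta)$ points gives $|C^*(e)-C^\circ(\bar e)|\le\eta/2$ for every $e$, where $\bar e$ is $e$ rounded to the grid. We can thus query $C^\circ$ with error at most $\eta$.

Run the Compression Algorithm on $C^\circ$ with three changes.

- Use only rules whose input sets are those of $G$. By Lemma 9, no path is then abandoned.
- Require a test to have $|C(e)-C(e|_{v=\tau})|>(4n+2)\eta$. Pair counts express this through $\Delta$.
- Treat an answer as a counterexample only if it differs from $C$ by more than $2n\eta$.

Diagnose takes at most $n$ steps, and its last answer is known exactly. So some step changes the answer by more than $2\eta$. The rule at that step is not true for $C^\circ$, and we delete it. A test for a true rule always yields a counterexample, since its two answers are within $2\eta$ of each other. Hence no true rule has a test when the algorithm halts.

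By Lemma 14, every grid experiment $e$ that activates a true rule now satisfies
$$|C(e)-C(e|_{v=\tau})|\le K_n(4n+2)\eta.$$
Given any grid experiment, fix its free wires in topological order to their values in $C^\circ$. Each step applies a true rule, so $|C(e)-C^\circ(e)|\le nK_n(4n+2)\eta$. Extend $C$ to $[0,1]$ by rounding gate inputs, and take $\eta$ to be a small enough constant multiple of $\epsilon$. The running time is $(1/\epsilon)^{O(k+t)}$ times a constant depending on $G$ and $L$.

### 5.2 The lower bounds

For $\gamma_L(G)\ge k$, repeat the first argument of Section 3, scaling each copy along the path by $\min(1,L)$. In place of table entries use $\Omega(\epsilon^{-k})$ cones with disjoint supports, each changing the output by $3\epsilon$ at its peak.

For the remaining bound we make the circuits of Section 3.3 Lipschitz. This is possible because their gates never move data from one digit position to another.

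**Codes.** Encode a digit string $z$ by its **code** $\sum_{j\le2m}z_j20^{-j}<1/2$. Codes that first differ at digit $j$ are between $20^{-j}/2$ and $9\cdot20^{-j}$ apart. Put $\eta=20^{-2m}/10$, so that distinct codes are at least $5\eta$ apart. The **plateau** of a code is the set of points within $2\eta$ of it.

The code computed at $v\in P$ is a sum with one term per input, consisting of the registers copied from that input. Each term preserves digit positions, so it is 18-Lipschitz on codes. Extend it to be constant on each plateau, linear between consecutive plateaus, and constant after the last. The extension is 90-Lipschitz. Let $\Phi_v$ be the sum of these extensions. It takes values in $[0,1/2]$.

**Flags.** Let $\rho(y)$ be the distance from $y$ to the nearest code. If all inputs $y_u$ of $v$ lie on plateaus whose strings pass the checks at $v$, put
$$\chi_v=\min\bigl(\eta,\ \min_u(2\eta-\rho(y_u))\bigr).$$
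Otherwise put $\chi_v=0$. This function is 1-Lipschitz. In $C_\xi$, the gate of $v_1$ is $\Phi_{v_1}+\xi\chi_{v_1}$. For $i>1$, the gate of $v_i$ is
$$\Phi_{v_i}+\min\bigl(\chi_{v_i},\rho(y_{v_{i-1}})\bigr).$$
All gates are $(90k+1)$-Lipschitz and can be evaluated in polynomial time.

Consider any experiment, including one that injects values far from the codes. We claim that if the two circuits differ at $v_i$, then $v_1,\dots,v_i$ are all free and have $\chi>0$, and both values of $v_i$ lie in $[c,c+\eta]$ for one code $c$. This follows by induction on $i$. The functions $\Phi_{v_i}$ and $\chi_{v_i}$ do not change when an input moves within such an interval, so they agree in the two circuits. A difference at $v_i$ then requires that $v_i$ be free, that $\chi_{v_i}>0$, and, if $i>1$, that the circuits differ at $v_{i-1}$. When $\chi_{v_i}>0$, the value $\Phi_{v_i}$ is a code.

A difference at the output therefore decodes to a discrete run that passes all checks, and hence to a 3-coloring of $H$. Conversely, injecting the codes for a 3-coloring makes the outputs differ by $\eta$.

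Finally, choose a rational $\theta$ with $0<\theta\le\min(1,L/(90k+1))$. Multiply the gate of $v_i$ by $\theta^i$, and let each reader of $v_i$ replace its value $y$ by $\min(1,y/\theta^i)$. All gates become $L$-Lipschitz. Take $\epsilon=\theta^r\eta/3$, so that $\log(1/\epsilon)=O(m)$ up to an additive constant depending on $G$ and $L$. If $H$ is 3-colorable, no hypothesis is within $\epsilon$ of both circuits. If it is not, the circuits are equivalent. The simulation at the end of Section 3.3 now gives the lower bound, and Theorem 13 is proved.

## 6 Discussion

Under ETH, fan-in and interference width determine the cost of a large alphabet, and of high analog precision, on every topology, up to a logarithmic factor in the exponent. ETH is a stronger assumption than the hypothesis $FPT\ne W[1]$ used in [3]. In exchange, it gives a lower bound for each graph separately.

Two questions remain open. At superlogarithmic depth, we have shown that bounded interference width is necessary for polynomial time and sufficient for time $2^{O(d)}\mathrm{poly}(n,s)$. We do not know whether the factor $2^{O(d)}$ can be removed, as it can for bounded shortcut width [3]. Also, our analog algorithm treats the topology as fixed. It would be useful to make it polynomial in $n$ for unknown topologies of bounded interference width and logarithmic depth.
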